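# Adapting to Unknown Sobolev Smoothness with Fixed Thresholds

Claude

*Autonomous unpublished manuscript*

*SureShrink* and the James–Stein estimate let the data decide how much to shrink. We ask what it costs to do without that step. A *one-layer estimate* applies $k$ fixed scalar nonlinearities to $k$ fixed linear functionals of the data and recombines the results linearly. The nonlinearities need only have polynomial growth, and the weights are unrestricted. For a $d$-variate normal mean and $k=d^{1+\lambda+o(1)}$, the smallest factor within which such an estimate can satisfy the James–Stein oracle inequality tends to $\pi/\arcsin\lambda$ if $0<\lambda<1$, and to 1 if $\lambda>1$. Soft thresholds attain both limits. For $k=O(d)$ the factor is at least of order $\log d$. In the Gaussian sequence model with $N$ observations, we consider one-layer estimates that are rate adaptive over an interval of $L^2$ Sobolev classes, with constants polynomial in the radius. For $k=N^{\kappa+o(1)}$, apart from one critical $\kappa$, we determine whether they exist and find their exact excess over Pinsker's bound on the roughest class. In particular, $N$ fixed soft thresholds suffice for asymptotically exact minimaxity over any compact interval of smoothness in $[1/2,\infty)$.

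KEY WORDS: Depth separation; Frames; Harmonic measure; James–Stein estimator; Minimax decision theory; Oracle inequality; Pinsker's constant; Ridge functions; Thresholding.

## 1. INTRODUCTION

Consider $N$ noisy samples of a function after an orthogonal transform:

$$y_i=\theta_i+\varepsilon z_i,\qquad i=1,\dots,N,\qquad \varepsilon=N^{-1/2},\tag{1}$$

with $z_i$ iid $N(0,1)$. Smoothness is expressed by the Sobolev ellipsoids

$$\Theta(\sigma,C)=\Big\{\theta:\ |\theta|_\sigma^2=\sum i^{2\sigma}\theta_i^2\le C^2\Big\}.$$

Write $R(\hat\theta;\sigma,C)$ for the supremum of $E\|\hat\theta-\theta\|^2$ over $\Theta(\sigma,C)$, and $R^*(\sigma,C)$ for the minimax risk. Pinsker's (1980) theorem gives

$$R^*(\sigma,C)\sim\{(2\sigma+1)C^2\}^{a}\Big(\frac{\sigma\varepsilon^2}{\sigma+1}\Big)^{1-a},\qquad a=\frac1{2\sigma+1}.\tag{2}$$

When $\sigma$ and $C$ are unknown, thresholding at the fixed level $\varepsilon\sqrt{2\log N}$ comes within a logarithmic factor of (2) (Donoho and Johnstone 1994). Donoho and Johnstone (1995) removed the logarithm in the wavelet setting by choosing thresholds from the data. They also studied levelwise James–Stein shrinkage, by means of an oracle inequality: if $x\sim N_d(\mu,I)$ and $d>2$, then

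$$E\|\hat\mu^{\rm JS}-\mu\|^2\le 2+\tilde R(\mu),\qquad \tilde R(\mu)=\frac{d\|\mu\|^2}{d+\|\mu\|^2}.\tag{3}$$

Cai (2008) proved that rules which estimate each $\theta_i$ from $y_i$ alone must pay a logarithmic price for adaptation. This suggests that tuning by the data is indispensable.

That lower bound, however, concerns one orthonormal basis. Thresholding is often carried out in redundant systems, where the outputs of different thresholds can cancel. We allow every such system and every choice of nonlinearities of polynomial growth, and we count only the number $k$ of nonlinearities. There are three regimes for inequality (3).

1. *Bounded redundancy.* If $k=O(d)$, a factor of order at least $\log d$ is lost.
2. *Polynomial redundancy.* If $k=d^{1+\lambda}$ with $0<\lambda<1$, the best factor tends to $\pi/\arcsin\lambda$. With $d^{3/2}$ thresholds, for example, it tends to 6.
3. *More than quadratically many thresholds.* As $\lambda\uparrow1$ this limit decreases to 2. For every $\lambda>1$ it equals 1.

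Section 2 describes the estimates. Section 3 states these results and their counterparts for model (1). Sections 4 and 5 compare them with earlier work, and the Appendix contains the proofs.

## 2. FIXED THRESHOLDS IN A REDUNDANT SYSTEM

### 2.1 One-Layer Estimates

Let $\eta_b(t)=\operatorname{sgn}(t)(|t|-b)_+$ be the soft threshold at $b\ge0$.

*Definition 1.* A *one-layer estimate with $k$ gates* on $\mathbb R^d$ is a map

$$F(x)=Ax+x_0+\sum_{l=1}^k\tilde u_l\,\psi_l(\langle u_l,x\rangle),\tag{4}$$

where $A$ is a matrix, $x_0,u_l,\tilde u_l$ are vectors, and the $\psi_l$ are Borel functions of at most polynomial growth. None of these may depend on the data. The estimate is of *soft threshold type* if $A=0$, $x_0=0$, and each $\psi_l$ is some $\eta_{b_l}$.

No bound is placed on the vectors or on the constants in the growth condition. The class includes *VisuShrink* and *RiskShrink* with known noise level, their translation-invariant versions (Coifman and Donoho 1995), fixed shrinkage in any finite frame, and the usual neural networks with one hidden layer.

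### 2.2 The Profile of a Nonlinearity

Let $Z\sim N(0,1)$. The *profile* of an odd, absolutely continuous function $\psi$ is

$$h_\psi(w)=E\psi'(Z/\sqrt w)=\frac{w^{3/2}}{\sqrt{2\pi}}\int t\psi(t)e^{-wt^2/2}\,dt,\qquad w>0.\tag{5}$$

For a function $h$, put $S_h(x)=h(d/\|x\|^2)\,x$. If $g\sim N_d(0,I)$, integration by parts gives

$$\sqrt d\,E\big[g\,\psi(\langle g,x\rangle/\sqrt d)\big]=S_{h_\psi}(x).\tag{6}$$

Thus a fixed nonlinearity, averaged over directions, shrinks by a factor that depends on the total energy of the data. The James–Stein rule corresponds roughly to $h(w)=1-w$.

### 2.3 The Estimate

Our upper bounds replace the expectation in (6) by an average over $m$ fixed directions, followed by least squares reconstruction:

$$F(x)=\Gamma^{-1}\frac{\sqrt d}{m}\sum_{l=1}^m g_l\,\psi(\langle g_l,x\rangle/\sqrt d),\qquad \Gamma=\frac1m\sum_{l=1}^m g_lg_l^T.\tag{7}$$

Here $\psi$ is a linear combination of soft thresholds, so (7) is of soft threshold type.

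To suppress pure noise, $\psi$ should be small on a long interval around zero. To retain signals of moderate strength, it must then oscillate with large amplitude outside that interval. The number of directions limits the amplitude that can be averaged out. This conflict determines the constants below.

## 3. MAIN ADAPTIVITY RESULT

Fix $0<\sigma_1<\sigma_2<\infty$ and put $a_i=1/(2\sigma_i+1)$.

*Definition 2.* A sequence of estimates in model (1) is *rate adaptive* if there are $M$ and $N_0$ such that

$$R(\hat\theta;\sigma,C)\le M(1+C)^MN^{a-1}$$

for all $\sigma\in[\sigma_1,\sigma_2]$, $C>0$, and $N\ge N_0$.

**Theorem 1.** Consider sequences of one-layer estimates with at most $k_N=N^{\kappa+o(1)}$ gates, and let $\lambda=(\kappa-a_1)/(a_1-a_2)$.

(a) If $\lambda\le0$, no such sequence is rate adaptive.

(b) If $0<\lambda<1$, every rate adaptive sequence satisfies, for every $C>0$,

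$$\liminf_{N\to\infty}\frac{R(\hat\theta;\sigma_1,C)}{R^*(\sigma_1,C)}\ \ge\ \Big\{\Big(1+\frac1{\sigma_1}\Big)\Big(\frac{\pi}{\arcsin\lambda}-1\Big)\Big\}^{1-a_1}.\tag{8}$$

For one rate adaptive sequence of soft threshold type, the ratio converges to the right side for every $C>0$.

(c) If $\lambda>1$, there is a rate adaptive sequence of soft threshold type with $R(\hat\theta;\sigma,C)\sim R^*(\sigma,C)$ for all $\sigma\in[\sigma_1,\sigma_2]$ and $C>0$.

Take $[\sigma_1,\sigma_2]=[1,2]$ as an example. With $N^{1/3}$ gates, rate adaptation is impossible. With $N^{2/5}$ gates it is possible, and costs a factor $10^{2/3}$ at $\sigma=1$. The cost falls to $2^{2/3}$ as $\kappa\uparrow7/15$ and disappears for $\kappa>7/15$.

If $k_N=N$ and $\sigma_1\ge1/2$, case (c) always applies. So $N$ fixed thresholds, about as many as *SureShrink* applies, can attain Pinsker's constant with no tuning by the data.

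### 3.1 Estimation in a Single Block

Let $x=\mu+z$ with $z\sim N_d(0,I)$, and define

$$\Lambda(d,k)=\inf_F\ \sup_{\mu\in\mathbb R^d}\frac{E\|F(x)-\mu\|^2}{2+\tilde R(\mu)},$$

where the infimum is over one-layer estimates with at most $k$ gates.

**Theorem 2.** (a) If $k=d^{1+\lambda+o(1)}$ as $d\to\infty$, then

$$\Lambda(d,k)\to\begin{cases}\pi/\arcsin\lambda,&0<\lambda<1,\\ 1,&\lambda>1.\end{cases}$$

The limits are the same if $F$ must be of soft threshold type.

(b) There is an absolute constant $c>0$ such that $\Lambda(d,k)\ge c\log d/\log(2+k/d)$ for all $d\ge4$ and $k\ge0$.

### 3.2 Noise Suppression and Signal Strength

Theorems 1 and 2(a) follow from a sharp relation between the suppression of pure noise and the strength that a signal needs in order to be recovered. Write $\mathcal E(v)=E\|F(\sqrt v\,z)\|^2$, so that $\mathcal E(1)$ is the risk at $\mu=0$.

**Theorem 3.** Fix $0<\lambda<1$, and let $\delta=\delta_d\to0$. Let $F=F_d$ be one-layer estimates with at most $d\delta^{-\lambda}$ gates such that

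$$\mathcal E(1)\le\delta d,\qquad \sup_{1\le v\le V}\mathcal E(v)=O(d)\quad\text{for each fixed }V.$$

Then, for each fixed $0<\tau<\pi/\arcsin\lambda-1$, the Bayes risk of $F$ under $\mu\sim N_d(0,\tau I)$ is at least $(1-o(1))\tau d$.

The estimate $F\equiv0$ has Bayes risk $\tau d$. Below the stated strength, therefore, $F$ recovers asymptotically nothing. The next result shows that this critical strength is correct.

**Theorem 4.** Fix $c>0$ and suppose that $2/d\le\delta\le d^{-c}$. In each of the following cases there are, for large $d$, estimates of soft threshold type with at most $d\delta^{-\lambda}$ gates that obey the stated bound uniformly in $\mu\in\mathbb R^d$.

(a) For fixed $0<\lambda<1$ and $\tau>\pi/\arcsin\lambda-1$,

$$E\|F(x)-\mu\|^2\le(1+o(1))\min(\|\mu\|^2,\tau d)+o(\delta d).$$

(b) For fixed $\lambda>1$,

$$E\|F(x)-\mu\|^2\le(1+o(1))\{\delta d+\tilde R(\mu)\}.$$

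## 4. COMPARISON WITH DATA-DRIVEN SHRINKAGE

The positive-part James–Stein estimate can be computed with $3d+1$ scalar nonlinearities in three layers. The first layer squares the coordinates, the second forms the shrinkage factor, and the third forms $d$ products as differences of squares. This achieves (3) with factor 1. By Theorem 2, a single layer needs $d^{2-o(1)}$ gates even to reach factor 2.

The same holds for the Sobolev scale. Blockwise James–Stein shrinkage of the first $N^{a_1}\log N$ coefficients is asymptotically minimax, in the manner of Efroimovich and Pinsker (1984), and uses $N^{a_1+o(1)}$ nonlinearities. For a rate adaptive one-layer estimate, the critical exponent for exact minimaxity is $2a_1-a_2$.

There is no conflict between Theorem 1(c) and Cai's (2008) finding that adaptation requires information to be pooled across coordinates. In (7) the pooling is done entirely by the two linear maps.

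## 5. DISCUSSION

### 5.1 Limits of the Results

We have not determined the limit at $\lambda=1$, or the sharp size of $\Lambda(d,k)$ throughout the range $k=d^{1+o(1)}$. We claim no upper bound for Besov classes with $p<2$, over which *SureShrink* is also adaptive.

The polynomial dependence on $C$ in Definition 2 is used to control the estimate under Gaussian priors, which are not supported in any one ellipsoid. The construction is an asymptotic existence result, and we do not propose it for use at practical sample sizes.

### 5.2 Other Literature

- The closest lower bound is that of Cai (2008); see also the survey of Cai (2012). It belongs to the line of constrained risk inequalities of Brown and Low (1996). Theorem 3 is an inequality of that kind for sums of ridge functions.
- Block thresholding (Cai 1999; Cai and Zhou 2009) pools information through block energies, and so uses more than one layer.
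- Eldan and Shamir (2016) and Daniely (2017) separate one hidden layer from two for the approximation of particular functions. Safran, Eldan, and Shamir (2019) show that Lipschitz radial functions can be approximated to fixed accuracy with polynomial width, which is close in spirit to Theorem 4(b). Our lower bounds prescribe no target function. They constrain only the risk, and they give its constant.
- Donoho and Johnstone (1989) analyzed ridge functions under Gaussian measure. The trace and rank argument of Lemma 1 is the one behind the bounds of Welch (1974).
- Random sampling of ridge functions follows Barron (1993), and its uniform control through half-spaces follows Yukich, Stinchcombe, and White (1995). The function $T$ in Lemma 2 is a Chebyshev function of imaginary order, used much as in Dolph (1946).

## 6. CONCLUSION

On the $L^2$ Sobolev scale, redundancy can replace the data-based choice of thresholds. Any polynomial amount of redundancy removes the logarithmic loss. Removing the remaining constant takes a definite power of $N$, and below that power the constant is given by (8). What the tuning step buys on this scale is a polynomial saving in the number of nonlinear operations.

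## APPENDIX: PROOFS OF THEOREMS 1–4

We prove Theorems 3 and 4 first and then deduce Theorems 2 and 1. The constant implied by $\lesssim$ may depend on fixed parameters, but not on $d$, $\delta$, $\mu$, or the arguments of the functions being bounded.

### A Rank Inequality

Put $J(v)=E\langle\sqrt v\,z,F(\sqrt v\,z)\rangle$. Under the prior $\mu\sim N_d(0,(v-1)I)$ we have $x\sim N_d(0,vI)$ and $E(\mu\mid x)=(1-1/v)x$. The Bayes risk therefore satisfies

$$E\|F(x)-\mu\|^2\ge E\|\mu\|^2-2E\langle\mu,F(x)\rangle=(v-1)\{d-2J(v)/v\}.\tag{A.1}$$

**Lemma 1.** For every one-layer estimate with $k$ gates there is a scalar function $\zeta$ of polynomial growth such that, for all $v>0$,

$$J(v)=E\big[\sqrt vZ\,\zeta(\sqrt vZ)\big],\qquad E\,\zeta(\sqrt vZ)^2\le(k+d)\,\mathcal E(v).$$

*Proof.* Write $Ax$ as a sum of $d$ linear gates. Absorb gates with $u_l=0$ into $x_0$, and rescale the others so that $\|u_l\|=1$. Let $\zeta$ be the odd part of $\sum_l\langle u_l,\tilde u_l\rangle\psi_l$. Conditioning the $l$th term of $J(v)$ on $\langle u_l,z\rangle$ gives the identity.

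Expand $\psi_l(\sqrt v\,t)=\sum_nc_{ln}\mathrm{He}_n(t)$ in orthonormal Hermite polynomials. For unit vectors $u,u'$,

$$E\,\mathrm{He}_n(\langle u,z\rangle)\mathrm{He}_{n'}(\langle u',z\rangle)=1\{n=n'\}\langle u,u'\rangle^n.$$

Hence $\mathcal E(v)\ge\sum_{n\text{ odd}}e_n$, where

$$e_n=\sum_{l,l'}c_{ln}c_{l'n}\langle\tilde u_l,\tilde u_{l'}\rangle\langle u_l,u_{l'}\rangle^n.$$

For $n=2r+1$, consider the square matrix

$$B_n=\sum_lc_{ln}\,(\tilde u_l\otimes u_l^{\otimes r})\,(u_l^{\otimes(r+1)})^T.$$

Its rank is at most $k+d$, and its squared Frobenius norm is $e_n$. Its trace is $\sum_lc_{ln}\langle\tilde u_l,u_l\rangle$, which is the $n$th Hermite coefficient of $\zeta(\sqrt v\,\cdot)$. Now sum the inequality $(\operatorname{tr}B_n)^2\le\operatorname{rank}(B_n)\|B_n\|_F^2$ over odd $n$. ∎

### Proof of Theorem 3

Let $w_*=\pi^{-1}\arcsin\lambda<1/2$ and $v=1+\tau$, so that $1/v>w_*$. Fix $0<w_0<\min(1/2,\,1/v-w_*)$. The function

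$$G(w)=\frac1d\int t\,\zeta(t)\,e^{-(w+w_0)t^2/2}\,dt$$

is analytic for $\operatorname{Re}w>-w_0$. For real $w$ and $v'=1/(w+w_0)$, Lemma 1 gives

$$G(w)=\sqrt{2\pi v'}\,J(v')/d.\tag{A.2}$$

By (A.1), it suffices to show that $G(w)\to0$ for each fixed real $w>w_*$.

The Cauchy–Schwarz inequality and Lemma 1 give, for any $v_1>0$,

$$|G(w)|^2\le\frac{\sqrt{2\pi v_1}\,(k+d)\,\mathcal E(v_1)}{d^2}\int t^2\exp\Big\{-\Big(\operatorname{Re}w+w_0-\frac1{2v_1}\Big)t^2\Big\}dt.$$

Take $v_1=1/w_0$ and then $v_1=1$. On the real axis, use (A.2) and $J(v')^2\le v'd\,\mathcal E(v')$. This yields three bounds:

$$|G(w)|\lesssim\begin{cases}\delta^{-\lambda/2},&\operatorname{Re}w\ge0,\\ \delta^{(1-\lambda)/2},&\operatorname{Re}w\ge1/2,\\ 1,&w\in[0,w_*].\end{cases}\tag{A.3}$$

The second bound settles the case $w\ge1/2$.

For $w_*<w<1/2$, consider the slit strip $\{0<\operatorname{Re}w<1/2\}\setminus(0,w_*]$. The map $w\mapsto\tan\pi w$ sends the strip onto the right half-plane, and $\tan^2\pi w_*=\lambda^2/(1-\lambda^2)$. Consequently

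$$Y=\{(1-\lambda^2)\tan^2\pi w-\lambda^2\}^{1/2}$$

maps the slit strip conformally onto $\operatorname{Re}Y>0$. On the boundary $Y=iy$, the slit corresponds to $|y|\le\lambda$, the left edge to $\lambda<|y|<1$, and the right edge to $|y|>1$.

The logarithm of the modulus of a bounded analytic function on a half-plane is at most the Poisson integral of its boundary values. From a real point $Y>0$, the set $\{|y|>b\}$ has Poisson measure $(2/\pi)\arctan(Y/b)$. Thus (A.3) gives

$$|G(w)|\lesssim\delta^{\{\arctan Y-\lambda\arctan(Y/\lambda)\}/\pi}.$$

The exponent is positive, because $\arctan$ is strictly concave on $[0,\infty)$ and $0<\lambda<1$. ∎

### Construction of the Nonlinearity

We first fix a target profile $p$ for each case of Theorem 4.

*Case (a).* Choose $w_1$ with $1/(1+\tau)<w_1<\pi^{-1}\arcsin\lambda$. Let $p:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/(1+\tau)]$, and equal to 0 on $[w_1,\infty)$.

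*Case (b).* Fix $\gamma_0>0$ and a smooth probability density $\varphi$ supported in $[\gamma_0,2\gamma_0]$. Let $p(w)=(1-w)\int e^{-sw}\varphi(s)\,ds$.

In both cases $p$ and $p'$ are bounded, $p(0)=1$, and $p(1)=0$.

**Lemma 2.** There are constants $\lambda'\in(0,1]$ with $\lambda'<\lambda$, $w_0\in(0,1/4]$, and $s_0>0$ with the following property. Put $H=\delta^{-\lambda'/2}$. For each small $\delta$ there is a smooth real function $q$, vanishing for $s\le s_0$, such that

$$|q(s)|+|q'(s)|+|q''(s)|\lesssim He^{-w_0s}\min(1,\delta^{1/2}e^{s/2}).\tag{A.4}$$

Moreover, its transform $L(w)=\int e^{-sw}q(s)\,ds$ satisfies $L\to p$ and $L'\to p'$ uniformly on $[0,\infty)$ as $\delta\to0$.

*Proof.* In case (b), take $q=\varphi-\varphi'$, $\lambda'=1$, $w_0=1/4$, and $s_0=\gamma_0$. Then $L=p$.

In case (a), choose $w_0$ so small that

$$w_1<\tfrac12-2w_0,\qquad \lambda':=\sin\pi(w_1+w_0)<\lambda,\qquad 4w_0<1-\lambda'.$$

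There is a smooth even function $\chi$, supported in $[-\lambda',\lambda']$, such that

$$\chi(\sin\pi(w+w_0))=e^{-w^2}p(w),\qquad 0\le w\le\tfrac12-w_0.$$

Let $K(t)=(2\pi)^{-1}\int\chi(\alpha)e^{i\alpha t}d\alpha$. Then $K$ is entire and $\int\cos(\alpha t)K(t)\,dt=\chi(\alpha)$. Integration by parts gives $|K(t+iy)|\lesssim e^{\lambda'|y|}(1+|t|)^{-3}$.

Put $\beta=\pi^{-1}\log(1/\delta)$ and

$$T(\xi)=\frac{\cosh(\beta\arccos\xi)}{\cosh(\beta\pi/2)}.$$

Since $\cosh$ is even, $T$ is analytic off $(-\infty,-1]$. It has three further properties.

- If $\operatorname{Re}\xi\ge0$, then $|\operatorname{Re}\arccos\xi|\le\pi/2$, so $|T(\xi)|\le1$.
- If $\xi\ge1$, then $\arccos\xi$ is imaginary, so $|T(\xi)|\le2\delta^{1/2}$.
- For real $y$, $\ T(iy)+T(-iy)=2\cos(\beta\operatorname{arcsinh}y)$.

For $\operatorname{Re}\alpha\ge0$, define

$$\chi_\beta(\alpha)=\frac\beta2\int_{\mathbb R}T(\alpha\cosh t)\Big\{K\Big(\beta t+\frac{i\beta\pi}2\Big)+K\Big(\beta t-\frac{i\beta\pi}2\Big)\Big\}dt.$$

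Because $e^{\lambda'\beta\pi/2}=H$, we have

$$|\chi_\beta(\alpha)|\lesssim H\quad(\operatorname{Re}\alpha\ge0),\qquad |\chi_\beta(\alpha)|\lesssim H\delta^{1/2}\quad(\alpha\ge1).\tag{A.5}$$

For real $\alpha>0$, the function $T(\alpha\cosh t)$ is analytic and bounded on $|\operatorname{Im}t|\le\pi/2$. We may therefore shift the contours of the two terms by $-i\pi/2$ and $+i\pi/2$, respectively. The third property of $T$ then gives

$$\chi_\beta(\alpha)=\int_{\mathbb R}\cos\big\{\beta\operatorname{arcsinh}(\alpha\sinh(t/\beta))\big\}K(t)\,dt.$$

For fixed $t$, as $\beta\to\infty$, the phase tends to $\alpha t$ and its $\alpha$-derivative tends to $t$, uniformly for $\alpha\in[\sin\pi w_0,1]$. That derivative is bounded by $\beta|\tanh(t/\beta)|/\alpha\le|t|/\alpha$. By dominated convergence, $\chi_\beta\to\chi$ in $C^1[\sin\pi w_0,1]$.

Now let $L_1(w)=e^{w^2}\chi_\beta(\sin\pi(w+w_0))$ on the strip $-w_0\le\operatorname{Re}w\le1/2-w_0$. This function is continuous, analytic inside, and real on the real axis. It tends to $p$ in $C^1[0,1/2-2w_0]$. The sine has nonnegative real part throughout the strip, and is real and at least 1 on the right edge. By (A.5), $|L_1(w)|\lesssim He^{-(\operatorname{Im}w)^2}$, with an extra factor $\delta^{1/2}$ on the right edge.

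Define

$$q_1(s)=\frac1{2\pi i}\int e^{sw}L_1(w)\,dw,$$

integrating along any vertical line in the strip. Using the two edges shows that $q_1$ obeys (A.4) on all of $\mathbb R$. By Fourier inversion, $L_1(w)=\int_{\mathbb R}e^{-sw}q_1(s)\,ds$ inside the strip.

Let $q$ be $q_1$ times a fixed smooth function that equals 0 for $s\le1$ and 1 for $s\ge2$. For $0\le w\le1/2-2w_0$,

$$|L-L_1|+|L'-L_1'|\lesssim H\delta^{1/2}\int_{-\infty}^2(1+|s|)e^{w_0s}ds\to0.$$

For $w\ge1/2-2w_0$ we have $p=0$. There we bound the minimum in (A.4) by $(\delta^{1/2}e^{s/2})^{1-4w_0}$, and obtain $|L|+|L'|\lesssim\delta^{(1-4w_0-\lambda')/2}\to0$. ∎

**Lemma 3.** Fix $\gamma>0$. For small $\delta$ there is a linear combination $\psi$ of at most $\delta^{-2\gamma}$ soft thresholds such that:

(i) both $t-\psi(t)$ and $\psi'(t)$ have supremum norm and total variation $\lesssim H$;

(ii) $|\psi(t)|\lesssim H\delta^{1/2}\exp\{(1-w_0/2)t^2/4\}$;

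(iii) $|h_\psi(w)-p(w)|\le o(1)\min(w,|1-w|,1)+\delta\sqrt w$, uniformly in $w>0$.

*Proof.* We first construct a smooth nonlinearity. Substituting $r^2=t^2-2s$ in (5) shows that $t(1-2s/t^2)_+^{1/2}$ has profile $e^{-sw}$. Put

$$U_q(t)=\int(1-2s/t^2)_+^{1/2}q(s)\,ds,\qquad \psi_0(t)=\frac{t\{U_q(t)-L(1)\}}{L(0)-L(1)}.$$

Here $L(0)\to1$ and $L(1)\to0$, and (A.4) gives $|\psi_0'(0)|\lesssim|L(1)|\lesssim H\delta^{1/2}$. The profile of $\psi_0$ is $(L-L(1))/(L(0)-L(1))$. It agrees with $p$ at 0 and 1 and converges to $p$ uniformly, together with its derivative. So $\psi_0$ satisfies (iii) without the last term.

The substitution $s=ut^2/2$ gives $tU_q'=U_{Dq}$, where $Dq=2(sq)'$. Hence

$$(tU_q)'=U_{q+Dq},\qquad t\,(tU_q)''=U_{q_2},\qquad q_2=Dq+D^2q.$$

Both $Dq$ and $D^2q$ integrate to zero. It follows that $\psi_0'(\infty)=1$ and that $|U_{q_2}(t)|\le2t^{-2}\int s|q_2(s)|\,ds$. Also $|U_{q_2}(t)|\le\int_0^{t^2/2}|q_2|$. Thus $\psi_0''$ vanishes on $[0,t_0]$, where $t_0=\sqrt{2s_0}$, and (A.4) gives

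$$|\psi_0''(t)|\lesssim H\min\big(t^{-3},\ \delta^{1/2}e^{(1-w_0)t^2/4}\big),\qquad t\ge t_0.\tag{A.6}$$

With $\nu(db)=\psi_0''(b)\,db$ on $[t_0,\infty)$, we have

$$\psi_0=\psi_0'(0)\,\eta_0+\int\eta_b\,\nu(db),\qquad \int(1+b)\,|\nu|(db)\lesssim H.$$

We next discretize $\nu$. Cut $[t_0,\infty)$ at the points $t_0(1+\delta^\gamma)^j$, stopping at the first one beyond $\delta^{-2}$. Fix an integer $n\ge\max(2,2/\gamma)$. On each bounded cell, use Gaussian quadrature to replace each of $\nu^+$ and $\nu^-$ by a positive measure with at most $n$ atoms in the cell and the same moments of order below $n$. On the unbounded cell, replace each by one atom with the same mass and mean.

Call the resulting signed measure $\nu_1$, and set $\psi=\psi_0'(0)\eta_0+\int\eta_b\,\nu_1(db)$. The number of thresholds is $O(\delta^{-\gamma}\log(1/\delta))$.

Since $\psi_0'(0)+\nu_1(\mathbb R)=1$, we have $t-\psi(t)=\int(t-\eta_b(t))\,\nu_1(db)$. Together with $\int(1+b)|\nu_1|(db)\lesssim H$, this proves (i).

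For $|t|<\delta^{-2}$,

$$|\psi(t)|\le|t|\big\{|\psi_0'(0)|+|\nu|([0,(1+\delta^\gamma)|t|])\big\},$$

and (A.6) gives (ii). For larger $|t|$, (ii) follows from (i).

The profile of $\eta_b$ is $Q(b\sqrt w)$, where $Q(u)=P(|Z|>u)$. This function is Lipschitz, and $|u^nQ^{(n)}(u)|\lesssim u$ for $u>0$. Use Taylor's formula on the bounded cells and the Lipschitz bound on the last cell:

$$|h_\psi(w)-h_{\psi_0}(w)|\lesssim\sqrt w\Big\{\delta^{\gamma n}\int b\,|\nu|(db)+\int_{b\ge\delta^{-2}}b\,|\nu|(db)\Big\}\lesssim H\delta^2\sqrt w.$$

Since $H\le\delta^{-1/2}$, (iii) follows. ∎

### Sampling the Directions

Let $g_1,\dots,g_m$ be iid with law $P=N_d(0,I)$, and let $P_m$ be their empirical measure. Let $\omega$ be the supremum of

$$\|(P_m-P)[g1_U(g)]\|+\|(P_m-P)[gg^T1_U(g)]\|_{\rm op}$$

over all open half-spaces $U$ and over $U=\mathbb R^d$.

**Lemma 4.** If $m\ge d\ge2$, then $E\omega\lesssim(\log m)^{3/2}\sqrt{d/m}$.

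*Proof.* Take a $1/4$-net of the unit sphere with at most $9^d$ points $e$. By the net bound for norms and symmetrization, it suffices to bound, for $j=1,2$,

$$\frac1mE\max_{e,U}\Big|\sum_l\epsilon_l\langle g_l,e\rangle^j1_U(g_l)\Big|,$$

where the $\epsilon_l$ are independent random signs.

Consider first the terms with $\langle g_l,e\rangle^2\le4\log m$. Given the $g_l$, Sauer's lemma leaves at most $9^d(m+1)^{d+1}$ distinct sums. Hoeffding's inequality bounds their expected maximum by a constant times $(\log m)\sqrt{md\log m}$.

The other terms contribute at most $\max_e\sum_l\langle g_l,e\rangle^21\{\langle g_l,e\rangle^2>4\log m\}$. Since

$$E\exp\big(\tfrac14Z^21\{Z^2>4\log m\}\big)\le1+\sqrt2/m,$$

this maximum has expectation at most $4(d\log9+\sqrt2)$. ∎

**Proposition 1.** In either case of Theorem 4, there is for large $d$ an estimate (7) with at most $d\delta^{-\lambda}$ soft thresholds such that, uniformly in $\mu$,

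$$E\|F(x)-S_p(x)\|^2\le o(1)\{\delta d+\min(\|\mu\|^2,d)\}.$$

*Proof.* Take $\gamma=(\lambda-\lambda')/4$, the function $\psi$ of Lemma 3, and $m=\lceil dH^2\delta^{-\gamma}\rceil$. The number of gates is at most $m\delta^{-2\gamma}\le d\delta^{-\lambda}$.

Write $h=h_\psi$ and $\Delta=\big|\|x\|-\sqrt d\big|$. We have $\Delta\le\|\mu\|+\big|\|z\|^2-d\big|/\sqrt d$, so $E\Delta^2\le2\|\mu\|^2+4$. With $r=\|x\|/\sqrt d$ and $w=r^{-2}$,

$$r\min(w,1)\le1,\qquad r\min(|1-w|,1)\le3|r-1|.$$

Lemma 3(iii) and the properties of $p$ therefore give

$$\|S_h(x)-S_p(x)\|\le o(1)\min(\Delta,\sqrt d)+\delta\sqrt d,\tag{A.7}$$

$$\|S_h(x)\|\lesssim\Delta+\delta\sqrt d,\qquad \|x-S_h(x)\|\lesssim\sqrt d.\tag{A.8}$$

By (A.7), it suffices to prove the proposition with $S_h$ in place of $S_p$.

Define the sampling error

$$W(x)=\sqrt d\,(P_m-P)\big[g\,\psi(\langle g,x\rangle/\sqrt d)\big].$$

A function of bounded variation is a constant plus a signed mixture of indicators of half-lines. Apply this to $t-\psi(t)$, and also to $\psi'$ after differentiating along a segment. Lemma 3(i) then gives, for all $x$ and $x'$,

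$$\|W(x)-(\Gamma-I)x\|\lesssim H\omega\sqrt d,\qquad \|W(x)-W(x')\|\lesssim H\omega\|x-x'\|.\tag{A.9}$$

Also $\|\Gamma-I\|_{\rm op}\le\omega$. By Lemma 4, $E(H\omega)\lesssim\delta^{\gamma/2}(\log d)^{3/2}\to0$.

Now fix $z$ and put $v=\|z\|^2/d$. Averaging over the directions,

$$E_g\|W(z)\|^2\le\frac dm\,E\big[(d-1+Z^2)\,\psi(\sqrt vZ)^2\big].$$

For $v\le1+w_0/2$, Lemma 3(ii) bounds the right side by a constant times $d^2H^2\delta/m\le\delta^{1+\gamma}d$. The event $v>1+w_0/2$ has probability exponentially small in $d$. Its contribution is negligible, because $|\psi(t)|\lesssim|t|+H$ and $\delta\ge2/d$. By Markov's inequality, we may therefore fix directions for which

$$H\omega=o(1),\qquad E_z\|W(z)\|^2=o(\delta d).$$

From (6) and (7),

$$\Gamma\{F(x)-S_h(x)\}=W(x)-(\Gamma-I)S_h(x)=\{W(x)-(\Gamma-I)x\}+(\Gamma-I)\{x-S_h(x)\}.$$

By (A.8) and (A.9), the last expression has norm $o(\sqrt d)$, uniformly in $x$. At $x=\mu+z$, the middle expression has norm at most

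$$\|W(z)\|+o(1)(\|\mu\|+\Delta+\delta\sqrt d).$$

Use the first bound when $\|\mu\|^2\ge d$ and the second otherwise. ∎

### Proof of Theorem 4

By Proposition 1 and Minkowski's inequality, it remains to bound the risk of $S_p$. We use the relation $\tilde R(\mu)\le\min(\|\mu\|^2,d)\le2\tilde R(\mu)$.

*Case (a).* Note that $\tau>1$ and $w_1<1/2$. Suppose first that $\|\mu\|^2\le d/2$. The event $S_p(x)\ne0$ requires $\|x\|^2>2d$ and has exponentially small probability. Hence $E\|S_p(x)\|^2=o(1)$, which gives the bound.

Suppose now that $\|\mu\|^2>d/2$, and let $p_\mu=p(d/(d+\|\mu\|^2))$. The function $r\mapsto p(r^{-2})$ is bounded, Lipschitz, and constant for large $r$. Therefore $r\,|p(r^{-2})-p(r_0^{-2})|\lesssim|r-r_0|$ for all $r,r_0>0$, and

$$E\|S_p(x)-p_\mu x\|^2\lesssim E\Big(\|x\|-\sqrt{d+\|\mu\|^2}\Big)^2\le\frac{\operatorname{var}\|x\|^2}{d+\|\mu\|^2}\le4.$$

This is negligible compared with $\min(\|\mu\|^2,\tau d)\ge d/2$.

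The risk of $p_\mu x$ is $p_\mu^2d+(1-p_\mu)^2\|\mu\|^2$. It equals $\|\mu\|^2$ if $\|\mu\|^2\le d$, is at most $\|\mu\|^2$ if $d<\|\mu\|^2\le\tau d$, and equals $d$ if $\|\mu\|^2>\tau d$. This proves (a).

*Case (b).* Let $\bar\mu=(1-(d-2)/\|x\|^2)x$. Its risk is $d-(d-2)^2E\|x\|^{-2}$. The Poisson mixture representation of the noncentral chi-squared law and Jensen's inequality give $E\|x\|^{-2}\ge1/(d-2+\|\mu\|^2)$. So $\bar\mu$ satisfies (3).

With $w=d/\|x\|^2$,

$$\|S_p(x)-\bar\mu\|\le2\gamma_0w|1-w|\,\|x\|+\frac2{\|x\|}\le6\gamma_0(1+w^{3/2})\min(\Delta,\sqrt d)+\frac2{\|x\|}.$$

For large $d$, $Ew^6$ is bounded by an absolute constant, and $E\min(\Delta,\sqrt d)^4$ is bounded by an absolute constant times $\{1+\tilde R(\mu)\}^2$. By the Cauchy–Schwarz inequality,

$$E\|S_p(x)-\bar\mu\|^2\le c_1\gamma_0^2\{1+\tilde R(\mu)\}+O(1/d),$$

with $c_1$ absolute. Since $\delta d\ge2$, the risk of $F$ is at most $(1+O(\gamma_0)+o(1))\{\delta d+\tilde R(\mu)\}$. Let $\gamma_0\to0$ sufficiently slowly with $d$. ∎

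### Proof of Theorem 2

Suppose that $F$ has risk at most $\Lambda\{2+\tilde R(\mu)\}$ for all $\mu$. The minimax risk over $\mathbb R^d$ is $d$, so $\Lambda\ge d/(d+2)$. Since $\tilde R$ is concave in $\|\mu\|^2$, the Bayes risk under $N_d(0,(v-1)I)$ is at most

$$\Lambda\{2+d(v-1)/v\}.\tag{A.10}$$

Also $\mathcal E(1)\le2\Lambda$ and $\mathcal E(v)\le2vd+2\Lambda(d+2)$ for $v\ge1$.

*Part (a).* Let $0<\lambda<1$, and suppose that a fixed $\Lambda$ is achieved along a subsequence. Apply Theorem 3 with $\delta=2\Lambda/d$ and any exponent in $(\lambda,1)$. Comparison with (A.10) gives $\Lambda\ge v$ for every $1<v<\pi/\arcsin\lambda$.

For the upper bound, apply Theorem 4(a) with $\delta=2/d$ and an exponent slightly below $\lambda$, and use

$$\min(\|\mu\|^2,\tau d)\le(1+\tau)\tilde R(\mu).$$

The case $\lambda>1$ follows from Theorem 4(b) and the bound $\Lambda\ge d/(d+2)$.

*Part (b).* Take $v=4\Lambda\ge2$. Then $\mathcal E(1)\le v$ and $\mathcal E(v)\le3vd$, and (A.10) is at most $(v-1)d/2$. By (A.1), $J(v)\ge vd/4$.

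Put $\rho=1/(2v)$. The Cauchy–Schwarz inequality, Hölder's inequality, and Lemma 1 give, with absolute constants,

$$\begin{aligned}2\pi vJ(v)^2&\le\int t^2e^{-t^2/(4v)}dt\int\zeta^2e^{-3t^2/(4v)}dt\\&\lesssim v^{3/2}\Big(\int\zeta^2e^{-t^2/2}dt\Big)^{\rho}\Big(\int\zeta^2e^{-t^2/(2v)}dt\Big)^{1-\rho}\lesssim v^3(k+d)\,d^{1-\rho}.\end{aligned}$$

Hence $d^{1/(8\Lambda)}\lesssim1+k/d$, which proves (b). ∎

### Proof of Theorem 1

Put $V_\tau(\sigma,C)=\{(2\sigma+1)C^2\}^a(\tau\varepsilon^2)^{1-a}$. By (2), $R^*\sim V_{\sigma/(\sigma+1)}$. The right side of (8) is the ratio of $V_\tau$ to $V_{\sigma/(\sigma+1)}$ at $\sigma=\sigma_1$ and $\tau=\pi/\arcsin\lambda-1$.

*Lower bounds.* Suppose that $\lambda<1$ and that $\hat\theta$ is rate adaptive. Fix $\lambda_1$ with $\max(\lambda,0)<\lambda_1<1$. Fix also $0<\tau<\pi/\arcsin\lambda_1-1$ and $0<C'<C$, and let

$$d=\big\lfloor\{(2\sigma_1+1)C'^2/(\tau\varepsilon^2)\}^{a_1}\big\rfloor.$$

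Restrict attention to $\theta=(\varepsilon\mu,0)$ with $\mu\in\mathbb R^d$. Obtain $F$ from the first $d$ coordinates of $\hat\theta/\varepsilon$ by averaging over $z_{d+1},\dots,z_N$. This replaces each $\psi_l$ by a Gaussian convolution, so $F$ is a one-layer estimate with at most $k_N$ gates. By Jensen's inequality, its risk is at most $\varepsilon^{-2}$ times that of $\hat\theta$.

Rate adaptivity at $\sigma_2$ gives $\mathcal E(1)\le\delta d$ with $\delta\asymp N^{a_2-a_1}$. Thus $k_N\le d\delta^{-\lambda_1}$ for large $N$. Rate adaptivity at $\sigma_1$ gives

$$E_\theta\|\hat\theta-\theta\|^2\le M(1+|\theta|_{\sigma_1})^MN^{a_1-1}.\tag{A.11}$$

Under $\mu\sim N_d(0,(v-1)I)$ with $v$ bounded, every moment of $|\theta|_{\sigma_1}$ is bounded in $N$. So $\mathcal E(v)=O(d)$ uniformly for bounded $v\ge1$, and Theorem 3 applies. The Bayes risk of $\hat\theta$ under $\mu\sim N_d(0,\tau I)$ is therefore at least

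$$(1-o(1))\tau d\varepsilon^2\sim V_\tau(\sigma_1,C').$$

Under this prior, $|\theta|_{\sigma_1}\to C'$ in probability. By (A.11) and the moment bounds, the event $|\theta|_{\sigma_1}>C$ contributes $o(N^{a_1-1})$ to the Bayes risk. Hence

$$R(\hat\theta;\sigma_1,C)\ge(1-o(1))V_\tau(\sigma_1,C').$$

If $\lambda>0$, let $C'$, $\tau$, and $\lambda_1$ tend to their limits to obtain (8). If $\lambda\le0$, then $\tau$ can be arbitrarily large. This contradicts rate adaptivity and proves (a).

*Upper bounds.* Choose $\lambda_0\in(0,\lambda)$, with $\lambda_0>1$ in case (c). Then choose $c\in(1-a_2/a_1,1)$ such that $a_1(1+c\lambda_0)<\kappa$. Fix $0<\gamma<1$ and, in case (b), $\tau>\pi/\arcsin\lambda_0-1$.

Let $n_0=\lfloor N^{a_2}/\log N\rfloor$ and $n_1=N^{a_1}\log N$. Keep the first $n_0$ observations unchanged, using thresholds at zero. Divide the following indices into consecutive blocks $\{i_j,\dots,\lfloor(1+\gamma)i_j\rfloor\}$ until $n_1$ is passed, and estimate all later coordinates by zero. There are $O(\log N)$ blocks, and their sizes $d_j$ tend to infinity uniformly.

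On block $j$, use the rescaled estimate of Theorem 4 with $\delta=d_j^{-c}$ and exponent $\lambda_0$. The total number of gates is $O(n_1^{1+c\lambda_0}\log N)$, which is below $k_N$ for large $N$.

The initial coordinates and the terms $\delta d_j$ together contribute $o(N^{a_2-1})$ to the risk. The discarded coordinates contribute at most $C^2n_1^{-2\sigma}=o(C^2N^{a-1})$, uniformly in $\sigma\in[\sigma_1,\sigma_2]$.

For the main terms, let $\theta^{(j)}$ be the part of $\theta$ in block $j$, and let $n>0$ be arbitrary. In case (b),

$$\begin{aligned}\sum_j\min(\|\theta^{(j)}\|^2,\tau d_j\varepsilon^2)&\le\sum_j\Big[\tau d_j\varepsilon^2\{1-(i_j/n)^{2\sigma}\}_++(i_j/n)^{2\sigma}\|\theta^{(j)}\|^2\Big]\\&\le(1+\gamma)\Big\{\frac{2\sigma}{2\sigma+1}\tau\varepsilon^2n+C^2n^{-2\sigma}\Big\}.\end{aligned}$$

The minimum over $n$ is $(1+\gamma)V_\tau(\sigma,C)$.

In case (c), $\tilde R$ is the smallest risk of a constant multiple of the data. Using the multiplier $\{1-(i_j/n)^\sigma\}_+$ on block $j$ gives

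$$\sum_j\varepsilon^2\tilde R(\theta^{(j)}/\varepsilon)\le(1+\gamma)\Big\{\frac{2\sigma^2}{(\sigma+1)(2\sigma+1)}\varepsilon^2n+C^2n^{-2\sigma}\Big\}.$$

The minimum over $n$ is $(1+\gamma)V_{\sigma/(\sigma+1)}(\sigma,C)$.

Thus, for $N$ beyond a bound that does not depend on $\sigma$ or $C$,

$$R(\hat\theta;\sigma,C)\le(1+2\gamma)V+\gamma(1+C^2)N^{a-1},$$

where $V=V_\tau(\sigma,C)$ in case (b) and $V=V_{\sigma/(\sigma+1)}(\sigma,C)$ in case (c). Let $\gamma\downarrow0$ sufficiently slowly with $N$. In case (b), also let $\lambda_0\uparrow\lambda$ and $\tau\downarrow\pi/\arcsin\lambda-1$ sufficiently slowly. The resulting sequence is rate adaptive and has the stated limits. ∎
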